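\documentclass[letterpaper,12pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\re{{\rm e}}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\Tr{{\rm Tr}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\bE{{\bf E}}
\def\bP{{\bf P}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cW{{\mathcal W}}
\def\ox{\otimes}
\def\bra{\langle}
\def\ket{\rangle}
\def\wt{\widetilde}
\newcommand{\sw}[1]{[\![#1]\!]}

\title{\Large\bf Characterization, Unitarity and Trace Norm Stability of\\ Quasilinear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\begin{document}
\maketitle

\begin{abstract}
This paper studies systems of finitely many bosonic modes, driven by finitely many boson fields without scattering, whose Hamiltonian and coupling operators are polynomials of arbitrary degree. We show that the moment equations close at some order $s\geq 2$ if and only if the system is quasilinear, and we parameterize all such systems. Each of them has a unique system-field evolution, which is isometric but need not be unitary. The main result is that the evolution is unitary if and only if an explicit classical diffusion, whose quadratic drift comes from the cubic part of the Hamiltonian, does not explode. For one mode, this is reduced to a finite algebraic test. We also obtain a Feynman--Kac formula for the reduced state of a quasilinear system with vacuum inputs. It shows that some state attracts all initial states in trace norm if and only if a Lyapunov exponent is negative, a condition strictly weaker than quadratic stability.
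\end{abstract}

\section{INTRODUCTION}

Quantum stochastic differential equations (QSDEs) \cite{HP,P} describe a system and its input fields through a Hamiltonian and a set of coupling operators. For nonlinear bosonic systems, the resulting moment equations usually form an infinite chain. An exception was found by Vladimirov and Petersen \cite[Theorems 1 and 2]{VP}. They showed that quadratic coupling operators, subject to algebraic constraints, can be matched by a cubic Hamiltonian so that the Heisenberg equations are \emph{quasilinear}, that is, have affine drift and dispersion. They also gave a condition for quadratic stability. \v{Z}unkovi\v{c} \cite{Z} derived closure conditions for correlation hierarchies and exhibited a similar cancellation in an optomechanical model, leaving coupling operators of degree above two unresolved. Barthel and Zhang \cite{BZ} analyzed quadratic Hamiltonians with linear and Hermitian quadratic coupling operators. Physical realizability of other nonlinear QSDEs is studied in \cite{MP,EWP}.

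These results are algebraic. Whether the QSDE has a unitary solution, as the physical interpretation requires, is a separate question. General theory provides sufficient conditions \cite{FW} and reduces the question to conservativity of two quantum dynamical semigroups; see \cite{CB} and the references there. For polynomial generators with controlled moment growth, the reduced dynamics are constructed in \cite{GMR}.

The present paper turns the construction of \cite[Theorem 2]{VP} into a necessary and sufficient characterization which includes unitarity. We assume polynomial Hamiltonian and coupling operators, a nonsingular commutation matrix, finitely many field channels and no scattering. Theorem~\ref{th:form} shows that closure of the moment equations at a single order $s\geq2$ excludes coupling operators of degree above two, and it solves the remaining constraints. Theorem~\ref{th:iso} constructs the unique evolution of a quasilinear system and proves that it is isometric. The main result, Theorem~\ref{th:main}, states that this evolution is unitary exactly when a finite-dimensional classical SDE is nonexplosive. Theorem~\ref{th:test} decides this condition algebraically for one mode and gives sufficient conditions in both directions for several modes. In particular, some systems satisfying all the hypotheses of \cite[Theorem 2]{VP} have no unitary evolution. Finally, Theorem~\ref{th:stab} gives an exact criterion for global convergence of the reduced state under vacuum inputs, with no moment assumptions.

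\section{OPEN QUANTUM SYSTEMS WITH POLYNOMIAL COEFFICIENTS}

Let $X=(X_j)_{1\leq j\leq n}$ be the plant observables in the Schr\"odinger representation on $\cH=L^2(\mR^{n/2})$, with
$$
[X,X^{\rT}]=i\Theta,\qquad \det\Theta\neq0 .
$$
Denote by $\cP_j$ the polynomials in $X$ of degree at most $j$. They act on the Schwartz space $\cS$, and $\dagger$ denotes their formal adjoint. We identify a polynomial with its Weyl symbol, so that real symbols correspond to symmetric operators.

We use the following standard facts \cite{Fol,Sh}. Leading homogeneous parts of symbols multiply pointwise, $[\cP_j,\cP_k]\subset\cP_{j+k-2}$, and $i[\xi,X]=\Theta\nabla\xi$. The product $\xi\circ\xi':=(\xi\xi'+\xi'\xi)/2$ is the pointwise product of symbols if one factor is affine. For $j\in\mathbb Z$, let $\cH_j$ be the completion of $\cS$ in the norm
$$
\|\psi\|_j:=\|\Lambda^{j/2}\psi\|,\qquad \Lambda:=1+X^{\rT}X .
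$$
Then $\bigcap_j\cH_j=\cS$, the embeddings $\cH_{j+1}\subset\cH_j$ are compact, and elements of $\cP_d$ are bounded from $\cH_{j+d}$ to $\cH_j$. We write $P_N$ for the spectral projection of $\Lambda$ associated with $[0,N]$.

Let $\cA$ be the annihilation process of $r$ field channels on the Fock space $\cF$. The plant is specified by a real polynomial $H$ and complex polynomials $L=(L_k)_{1\leq k\leq r}$ through
\begin{equation}\label{U}
\rd U=(K\rd t+L^{\rT}\rd\cA^{\#}-L^{\dagger}\rd\cA)U,\qquad U_0=I,\qquad K:=-iH-L^{\dagger}L/2 .
\end{equation}
Here $\#$ is the entrywise adjoint and $L^\dagger:=(L^{\#})^{\rT}$. The model of \cite{VP}, with coupling vector $h$ and Ito matrix $\Omega=S^*S$, corresponds to $L=-iSh$. Sums over $k$ run from $1$ to $r$.

We use a weak notion of solution, so that nonexistence of a unitary solution does not depend on a choice of operator extensions. Let $\cF_t$ be the Fock space over $[0,t]$, with exponential vectors $e(f)$. For a bounded operator $U_t$ on $\cH\ox\cF_t$, define
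$$
\bra\zeta,U_t^{g,f}\psi\ket:=\bra\zeta\ox e(g),U_t(\psi\ox e(f))\ket,\qquad
K_{c,d}:=K+c^*L-L^{\dagger}d+c^*d\quad(c,d\in\mC^r).
$$
A family $(U_t)$ is a \emph{weak solution} of (\ref{U}) if, for all step functions $f,g$ and all $\zeta,\psi\in\cS$, the function $t\mapsto U_t^{g,f}\psi$ is weakly continuous and
\begin{equation}\label{weak}
\bra\zeta,U_t^{g,f}\psi\ket=\bra\zeta,\psi\ket+\int_0^t\bra K_{g(s),f(s)}^{\dagger}\zeta,U_s^{g,f}\psi\ket\rd s .
\end{equation}

The formal Heisenberg equation of an operator $\xi$ has noise coefficients $[\xi,L_k]$, $[L_k^\dagger,\xi]$ and drift
$$
\cG(\xi):=K^{\dagger}\xi+\xi K+\sum_kL_k^{\dagger}\xi L_k .
$$
The plant is \emph{quasilinear} if $\cG(X)$ and all $[X,L_k]$ are affine in $X$. Write $L=a-ib$ with real polynomials $a_k,b_k$, and put $\delta_\xi:=i[\xi,\cdot]$. Direct expansion gives
\begin{align}
\label{G}
\cG&=\delta_H+\sum_k\big(\tfrac12\delta_{a_k}^2+\tfrac12\delta_{b_k}^2+a_k\circ\delta_{b_k}-b_k\circ\delta_{a_k}\big),\\
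\label{prod}
\cG(\xi\xi')&=\cG(\xi)\xi'+\xi\cG(\xi')+\sum_k[L_k^{\dagger},\xi][\xi',L_k].
\end{align}
Multiplying $L$ and $\cA$ by the same constant unitary matrix changes neither (\ref{U}) nor $\cG$. We call this a \emph{rotation of the channels}.

\section{NORMAL FORM UNDER MOMENT CLOSEDNESS}

The equations for the moments of order at most $s$ are closed when $\cG(\cP_s)\subset\cP_s$. This property determines the structure of the plant.

\begin{thm}\label{th:form}
For polynomials $H,L$ of any degree, the following are equivalent.
\begin{itemize}
\item[(a)] $\cG(\cP_s)\subset\cP_s$ for some $s\geq2$.
\item[(b)] $\cG(\cP_s)\subset\cP_s$ for all $s$.
\item[(c)] The plant is quasilinear.
\item[(d)] After a rotation of the channels, $a=MX+{\rm const}$ for a real matrix $M$ with rows $M_k$, each $b_k$ belongs to $\cP_2$, and the Hessians $R_k$ of $b_k$ make the trilinear form
\begin{equation}\label{tri}
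\sum_k(M_kx)\,y^{\rT}R_kz
\end{equation}
symmetric in $x,y,z\in\mR^n$. Moreover,
\begin{equation}\label{C}
H+C\in\cP_2,\qquad C(x):=\frac16\sum_k(M_kx)\,x^{\rT}R_kx .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
The implication (c)$\Rightarrow$(b) follows from (\ref{prod}) by induction, and (b)$\Rightarrow$(a) is trivial.

Assume (a). Take $\xi=u^{\rT}X$ with $0\neq u\in\mR^n$, and let $\Gamma:=\sum_k[\xi,L_k]^{\dagger}[\xi,L_k]$. The leading part of $\Gamma$ is a sum of squared moduli, so $\deg\Gamma=2\max_k\deg[\xi,L_k]$. Suppose that
$$
D:=\max\big(\deg(\xi\cG(\xi)),\deg\Gamma\big)\geq3 .
$$
Let $\pi_1,\pi_2$ be the homogeneous parts of degree $D$ of $\xi\cG(\xi)$ and $\Gamma$. They are not both zero. By (\ref{prod}), the part of degree $D+j-1$ of $\xi\cG(\xi^j)$ is
$$
j\,\xi^{j-1}\big(\pi_1+(j-1)\pi_2/2\big).
$$
On the other hand, $\xi\cG(\xi^j)\in\cP_{s+1}$ for $j\leq s$. Taking $j=s$ gives $\pi_1+(s-1)\pi_2/2=0$. Hence $\pi_2\neq0$, so $D$ is even and $D\geq4$. We can therefore also take $j=s-1$, which gives $\pi_1+(s-2)\pi_2/2=0$. This contradicts $\pi_2\ne0$. Thus $D\leq2$ for every $u$, which is (c).

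It remains to compare (c) and (d). Both imply $L_k\in\cP_2$. For such $L$, (\ref{G}) yields
\begin{equation}\label{F}
\cG(X)=\Theta F+\frac12\sum_k(\delta_{a_k}^2+\delta_{b_k}^2)X,\qquad
F:=\nabla H+\sum_k(a_k\nabla b_k-b_k\nabla a_k),
\end{equation}
so (c) holds exactly when $F$ is affine. In that case, antisymmetrizing the Jacobian of $F$ shows that
\begin{equation}\label{curl}
\sum_k(\nabla a_k\nabla b_k^{\rT}-\nabla b_k\nabla a_k^{\rT})\quad\mbox{is constant.}
\end{equation}
Let $Q_k$ be the Hessian of $a_k$, and put
$$
T(x,y,x',y'):=\sum_k\big(x^{\rT}Q_ky\;x'^{\rT}R_ky'-x^{\rT}R_ky\;x'^{\rT}Q_ky'\big).
$$
The quadratic part of (\ref{curl}) gives $T(x,y,x,y')=0$. Thus $T$ is antisymmetric in its first and third arguments and symmetric in its first two. The product of these two transpositions has order three, so $T=(-1)^3T=0$.

It follows that the vectors $(x^{\rT}(Q_k-iR_k)y)_k\in\mC^r$ have real Hermitian inner products with one another. An orthonormal basis of their real span is then orthonormal in $\mC^r$, and some unitary matrix maps this span into $i\mR^r$. After this rotation, all $Q_k$ vanish. The linear part of (\ref{curl}) now says that (\ref{tri}) is symmetric.

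Whenever (\ref{tri}) is symmetric, we have
\begin{equation}\label{grad}
\sum_k(M_kx)R_kx=\sum_kM_k^{\rT}\,x^{\rT}R_kx=2\nabla C(x).
\end{equation}
For affine $a$, this shows that $F-\nabla(H+C)$ is affine. Hence $F$ is affine if and only if (\ref{C}) holds, which proves (c)$\Leftrightarrow$(d).
\end{proof}

The cubic Hamiltonian of \cite{VP} is $-C$ in these coordinates. The symmetry constraint can be solved explicitly. Rotate the channels by a real orthogonal matrix so that $M_1,\dots,M_\rho$ are independent and the other rows vanish. If (\ref{tri}) is symmetric, it vanishes whenever an argument lies in $\ker M$, so $C(x)=C_0(M_1x,\dots,M_\rho x)$ for a cubic form $C_0$. By (\ref{grad}),
$$
x^{\rT}R_kx/2=(\partial_kC_0)(M_1x,\dots,M_\rho x),\qquad k\leq\rho .
$$
Conversely, these formulas make (\ref{tri}) symmetric for arbitrary $C_0$ and $R_{\rho+1},\dots,R_r$. Every cubic form $C$ occurs, for example with $a=X$ and $b=\nabla C$.

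From now on, the plant is quasilinear and is written in the form (d). With the field quadratures $w:=\cA+\cA^{\#}$ and $v:=i(\cA^{\#}-\cA)$, its formal Heisenberg equation is
\begin{equation}\label{dX}
\rd X=(A_0X+\beta_0)\rd t+\sum_k(A_kX+\beta_k)\rd w_k+\Theta M^{\rT}\rd v .
\end{equation}
The real coefficients are defined by $A_0X+\beta_0=\cG(X)$ and $A_kX+\beta_k=\Theta\nabla b_k$. In particular, $A_k=\Theta R_k$ for $k\geq1$.

\section{ISOMETRIC PLANT-FIELD EVOLUTION}

We construct $U$ from its associated semigroups, as in \cite{LW}, and control its regularity with the reference operator $\Lambda$, as in \cite{FW,GMR}. The normal form supplies estimates for both $K_{c,d}$ and its adjoint, which gives uniqueness among all weak solutions.

\begin{lem}\label{lem:semi}
Let $B$ be $K_{c,d}$ or $K_{c,d}^{\dagger}$. For $\psi\in\cS$, the functions $\re^{tP_NBP_N}P_N\psi$ converge as $N\to\infty$ to a smooth $\cS$-valued solution $\re^{tB}\psi$ of $\dot\psi_t=B\psi_t$. This is the only weakly continuous $\cH$-valued weak solution starting at $\psi$. The operators $\re^{tB}$ extend boundedly to $\cH$, and $(\re^{tB})^{\dagger}=\re^{tB^{\dagger}}$.
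\end{lem}

\begin{proof}
The linear part of $\sum_k[a_k,b_k]$ is a contraction of the symmetric form (\ref{tri}) with the antisymmetric matrix $\Theta$, and so vanishes. Hence $B$ is the sum of $-\frac12\sum_k(a_k^2+b_k^2)\pm iH$ and a linear combination of $1,a_k,b_k$.

Fix an integer $j\geq0$, and let $\Delta^2:=\sum_k(\|a_k\psi\|_j^2+\|b_k\psi\|_j^2)$. For a real $\xi\in\cP_2$,
$$
\Re\bra\psi,\Lambda^j\xi^2\psi\ket=\|\xi\psi\|_j^2+\tfrac12\bra\psi,[\xi,[\xi,\Lambda^j]]\psi\ket=\|\xi\psi\|_j^2+O(\|\psi\|_j^2).
$$
Next, $H=-\frac13\sum_ka_kb_k$ modulo $\cP_2$, so
$$
[\Lambda^j,H]=-\frac13\sum_k\big(a_k[\Lambda^j,b_k]+[\Lambda^j,a_k]b_k\big)\quad\mbox{modulo }\cP_{2j}.
$$
Both commutators on the right belong to $\cP_{2j}$. Consequently, for constants $\kappa,\kappa'$ independent of $\psi$,
$$
\Re\bra\psi,\Lambda^jB\psi\ket\leq-\Delta^2/2+\kappa\|\psi\|_j(\Delta+\|\psi\|_j)\leq\kappa'\|\psi\|_j^2 .
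$$
Since $P_N$ commutes with $\Lambda$, the approximations and their time derivatives are locally bounded in every $\cH_j$, uniformly in $N$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence converging to a smooth solution. The estimate with $j=0$ gives boundedness on $\cH$.

The same construction applies to $B^\dagger$. If $\zeta_s$ is a smooth solution for $B^{\dagger}$ and $\psi_s$ is a weak solution for $B$, then $s\mapsto\bra\zeta_{t-s},\psi_s\ket$ is constant. This proves uniqueness, convergence of the whole sequence and the adjoint relation.
\end{proof}

\begin{thm}\label{th:iso}
For a quasilinear plant, (\ref{U}) has exactly one weak solution, and every $U_t$ is an isometry. For $\psi\in\cS$, the vector $\psi_t:=U_t(\psi\ox e(0))$ is continuous in each space $\cH_j\ox\cF$, and
\begin{equation}\label{ehr}
\frac{\rd}{\rd t}\bra\psi_t,\xi\psi_t\ket=\bra\psi_t,\cG(\xi)\psi_t\ket
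\end{equation}
whenever $\xi$ is a polynomial or a Weyl operator $\re^{iu^{\rT}X}$.
\end{thm}

\begin{proof}
Let $f,g$ take the values $f_l,g_l$ on consecutive intervals of lengths $t_1,\dots,t_m$ which partition $[0,t]$. By Lemma~\ref{lem:semi}, (\ref{weak}) is equivalent to
\begin{equation}\label{ord}
U_t^{g,f}=\re^{t_mK_{g_m,f_m}}\cdots\re^{t_1K_{g_1,f_1}} .
\end{equation}
This proves uniqueness.

Let $U^N$ solve (\ref{U}) with the bounded coefficients $K_N:=P_NKP_N$ and $L_{k,N}:=P_NL_kP_N$. For $j\geq0$,
$$
K_N^{\dagger}\Lambda^j+\Lambda^jK_N+\sum_kL_{k,N}^{\dagger}\Lambda^jL_{k,N}\preccurlyeq P_N\cG(\Lambda^j)P_N .
$$
Since $\cG(I)=0$, the quantum Ito formula \cite{HP,P} shows that $U^N_t$ is a contraction. For $\psi_t^N:=U_t^N(P_N\psi\ox e(f))$, the same formula gives
$$
\frac{\rd}{\rd t}\|\psi_t^N\|_j^2\leq\big\bra\psi_t^N,\big(\cG(\Lambda^j)+f^*[\Lambda^j,L]+[L^{\dagger},\Lambda^j]f\big)\psi_t^N\big\ket\leq\kappa\|\psi_t^N\|_j^2 .
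$$
Here $\kappa$ is independent of $N$, because the operator in the middle belongs to $\cP_{2j}$ by Theorem~\ref{th:form}.

By Lemma~\ref{lem:semi}, the matrix elements of $U_t^NP_N$ converge to (\ref{ord}). These contractions therefore converge weakly to a weak solution $U_t$. By lower semicontinuity, $U_t(\psi\ox e(f))$ is locally bounded in every $\cH_j\ox\cF$. The quantum stochastic integrals in (\ref{U}) thus exist in all these spaces, and (\ref{weak}) identifies their sum with $U_t-I$. This proves continuity.

The quantum Ito formula now applies to $\bra U_t\,\cdot,\xi U_t\,\cdot\ket$ on vectors $\psi\ox e(f)$. For $\xi=I$, the derivative vanishes, so $U_t$ is isometric. For $f=0$, it gives (\ref{ehr}).
\end{proof}

It remains to determine when $U_t$ is surjective. The next two sections prepare the answer.

\section{ACTION OF THE GENERATOR ON WEYL OPERATORS}

The Weyl operators $\cW(u):=\re^{iu^{\rT}X}$, $u\in\mR^n$, act irreducibly on $\cH$. They depend on $u$ strongly continuously on every $\cH_j$, and smoothly on $\cS$. With a vector $u$, we associate
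$$
y:=-\Theta u,\qquad\eta:=My,\qquad\ell_k:=u^{\rT}(A_kX+\beta_k)\quad(0\leq k\leq r),\qquad\sw{\xi}:=\cW(u/2)\,\xi\,\cW(u/2).
$$
Since $A_k^{\rT}u=R_ky$ for $k\geq1$, (\ref{grad}) gives
\begin{equation}\label{range}
\sum_k\eta_kA_k^{\rT}u=2\nabla C(y)=2\nabla C(\Theta u).
\end{equation}

\begin{lem}\label{lem:weyl}
The operator $\cW=\cW(u)$ satisfies
\begin{gather}
\label{WL}
[\cW,L_k]=\sw{i\ell_k-\eta_k},\qquad[L_k^{\dagger},\cW]=[\cW,L_k]+2\eta_k\cW,\\
\label{GW}
\cG(\cW)=\sw{\,i\ell_0-\tfrac12\textstyle\sum_k\ell_k^2-\tfrac12|\eta|^2-iC(y)\,}.
\end{gather}
\end{lem}

\begin{proof}
We have $\cW^{\dagger}X\cW=X+y$. Hence $\xi\sw{\xi'}=\sw{\xi^+\xi'}$ and $\sw{\xi'}\xi=\sw{\xi'\xi^-}$, where $\xi^{\pm}:=\xi(X\pm y/2)$. Taylor expansion gives
$$
a_k^{\pm}=a_k\pm\eta_k/2,\qquad b_k^{\pm}=b_k\pm\ell_k/2+y^{\rT}R_ky/8,\qquad H^+-H^-=y^{\rT}\nabla H-C(y)/4 .
$$
Therefore $\delta_{a_k}\cW=i\eta_k\cW$ and $\delta_{b_k}\cW=\sw{i\ell_k}$, which yields (\ref{WL}). Also,
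$$
\delta_{b_k}^2\cW=\sw{i\delta_{b_k}\ell_k-\ell_k^2},\qquad
a_k\circ\delta_{b_k}\cW=i\sw{a_k\circ\ell_k},\qquad
b_k\circ\delta_{a_k}\cW=i\eta_k\sw{b_k+y^{\rT}R_ky/8}.
$$
Substitute these expressions into (\ref{G}). By (\ref{F}), $y^{\rT}F+\frac12\sum_k\delta_{b_k}\ell_k=\ell_0$. Since $\sum_k\eta_ky^{\rT}R_ky=6C(y)$, the cubic terms add up to $-i(\frac14+\frac68)C(y)=-iC(y)$. This proves (\ref{GW}).
\end{proof}

We will evaluate Weyl operators along classical Ito processes. Suppose that $\rd u=\mu_0\rd t+\sum_k\mu_k\rd w_k$ in $\mR^n$ and $\rd\sigma=\nu_0\rd t+\sum_k\nu_k\rd w_k$ in $\mC$, with $w$ a standard Wiener process. Since $\cW(u+u')=\sw{\cW(u')}$, the classical Ito formula for $Y:=\re^{\sigma}\cW(u)$ reads, on $\cS$,
\begin{equation}\label{ito}
\rd Y=\re^{\sigma}\sw{\nu_0+i\mu_0^{\rT}X+\tfrac12\textstyle\sum_k(\nu_k+i\mu_k^{\rT}X)^2}\rd t+\re^{\sigma}\sum_k\sw{\nu_k+i\mu_k^{\rT}X}\rd w_k .
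\end{equation}

\section{TIME-REVERSED EVOLUTION}

We use Journ\'e's dual cocycle \cite{J} and its representation by a classical linear stochastic equation; compare \cite{H96}. Identify $\cF_t$ with the $L^2$ space of an $r$-dimensional Wiener process $w$ on $[0,t]$. For real $g$, the vector $e(g)$ then becomes
$$
\cE_t(g):=\exp\Big(\int_0^tg^{\rT}\rd w-\frac12\int_0^t|g|^2\rd s\Big).
$$
These vectors, with $g$ a real step function, are total. Below, $\bP$ and $\bE$ are the classical probability and expectation, and stopping times refer to the completed filtration of $w$.

Let $V_t$ be $U_t^{\dagger}$ conjugated by the time reversal $e(f)\mapsto e(f(t-\cdot))$ of $\cF_t$. It is a contraction, and $U_t$ is unitary exactly when $V_t$ is isometric. By (\ref{ord}),
\begin{equation}\label{V}
V_t^{g,f}=\re^{t_mK^{\dagger}_{f_m,g_m}}\cdots\re^{t_1K^{\dagger}_{f_1,g_1}} .
\end{equation}
Put $\Phi_t\psi:=V_t(\psi\ox e(0))$, regarded as a random vector in $\cH$. Let $\Phi_{s,t}:\cH\ox\cF_s\to\cH\ox\cF_t$ be the copy of $\Phi_{t-s}$ which uses the increments of $w$ on $[s,t]$, tensored with the identity on $\cF_s$. It is a contraction and commutes with indicators of events determined by time $s$.

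For a real step function $g$, let $G^g_{s,t}$ be the propagator of $K^{\dagger}-g^{\rT}L$ provided by Lemma~\ref{lem:semi}. Then (\ref{V}) gives
\begin{equation}\label{prop}
\bE\big(\cE_t(g)\Phi_{s,t}\phi\big)=G^g_{s,t}\,\bE\big(\cE_s(g)\phi\big),\qquad\phi\in\cH\ox\cF_s .
\end{equation}
In particular, $\Phi_t=\Phi_{s,t}\Phi_s$. We extend the norm of $\cH$ by $+\infty$ to a lower semicontinuous function on $\cH_{-4}$.

\begin{lem}\label{lem:sse}
Let $\psi\in\cS$.
\begin{itemize}
\item[(a)] The process $\phi_t:=\Phi_t\psi$ has a continuous $\cH_{-4}$-valued version which satisfies
\begin{equation}\label{sse}
\rd\phi=K^{\dagger}\phi\,\rd t-\sum_kL_k\phi\,\rd w_k,\qquad\phi_0=\psi .
\end{equation}
Moreover, $\|\phi_t\|^2$ is a supermartingale, and $\bE\|\phi_\vartheta\|^2\leq\|\psi\|^2$ for bounded stopping times $\vartheta$.
\item[(b)] Let $\tau\leq T$ be a stopping time. Suppose a continuous adapted $\cH_{-4}$-valued process $\wt\phi$ satisfies (\ref{sse}) on $[0,\tau]$ in the sense of distributions, and $\bE\|\wt\phi_\vartheta\|^2$ is bounded over stopping times $\vartheta\leq\tau$. Then $\wt\phi_T=\Phi_T\psi$ almost surely on $\{\tau=T\}$.
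\end{itemize}
\end{lem}

\begin{proof}
(a) The map $t\mapsto\phi_t\in\cH\ox\cF$ is bounded, adapted and weakly continuous, so the integrals in (\ref{sse}) exist in $\cH_{-4}$. By (\ref{prop}), the two sides of the integrated equation have equal pairings with every $\cE_t(g)$. They therefore coincide. The supermartingale property follows from $\phi_t=\Phi_{s,t}\phi_s$ and the properties of $\Phi_{s,t}$ above. The last bound follows by approximating $\vartheta$ from above by finitely valued stopping times and applying Fatou's lemma.

(b) Take a real step function $g$ and $\zeta\in\cS$, and put $\zeta_s:=(G^g_{s,T})^{\dagger}\zeta$. This is a piecewise smooth $\cS$-valued function with $\dot\zeta_s=-(K-L^\dagger g(s))\zeta_s$. By the Ito formula, $\cE_s(g)\bra\zeta_s,\wt\phi_s\ket$ is a local martingale on $[0,\tau]$. By H\"older's inequality, its values at stopping times are bounded in $L^{3/2}$. Hence
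$$
\bE\big(\cE_\tau(g)\bra\zeta_\tau,\wt\phi_\tau\ket\big)=\bra\zeta_0,\psi\ket=\bE\big(\cE_T(g)\bra\zeta,\Phi_T\psi\ket\big).
$$
Let $\vartheta_j:=2^{-j}T\lceil2^j\tau/T\rceil$ and
$$
\widehat\phi_j:=\sum_s\Phi_{s,T}\big(1_{\{\vartheta_j=s\}}\wt\phi_\tau\big),
$$
where $s$ runs over the values of $\vartheta_j$. The summands are supported on disjoint events. Thus $\widehat\phi_j$ is bounded in $\cH\ox\cF_T$ and equals $\wt\phi_T$ on $\{\tau=T\}$. By (\ref{prop}) and dominated convergence,
$$
\bE\big(\cE_T(g)\bra\zeta,\widehat\phi_j\ket\big)=\bE\big(\cE_{\vartheta_j}(g)\bra\zeta_{\vartheta_j},\wt\phi_\tau\ket\big)\longrightarrow\bE\big(\cE_T(g)\bra\zeta,\Phi_T\psi\ket\big).
$$
So $\widehat\phi_j$ converges weakly to $\Phi_T\psi$. Multiplication by $1_{\{\tau=T\}}$ completes the proof.
\end{proof}

\section{CRITERION OF UNITARITY}

With the plant (\ref{dX}), we associate the classical Ito SDE
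\begin{equation}\label{sde}
\rd u=\big(A_0^{\rT}u-2\nabla C(\Theta u)\big)\rd t+\sum_kA_k^{\rT}u\,\rd w_k,\qquad u_0=z\in\mR^n .
\end{equation}
Let $\tau_N^z$ be the first time at which $|u|\geq N$, and let $\tau_\infty^z:=\lim_N\tau_N^z$. The SDE is \emph{nonexplosive} if $\bP(\tau_\infty^z=\infty)=1$ for every $z$. The fundamental matrix of its linear part is given by
\begin{equation}\label{Psi}
\rd\Psi=A_0^{\rT}\Psi\,\rd t+\sum_kA_k^{\rT}\Psi\,\rd w_k,\qquad\Psi_0=I .
\end{equation}
With $\eta=-M\Theta u$ evaluated along (\ref{sde}), define the positive local martingale
$$
Z_t^z:=\exp\Big(2\int_0^t\eta^{\rT}\rd w-2\int_0^t|\eta|^2\rd s\Big),\qquad t<\tau_\infty^z .
$$
The following lemma is the key step. It rests on a symmetry of (\ref{sse}): displacing a solution along (\ref{sde}) produces another solution, driven by a shifted noise.

\begin{lem}\label{lem:sym}
For $\psi\in\cS$, $z\in\mR^n$, $T>0$ and every bounded nonnegative measurable functional $\Gamma$ of paths on $[0,T]$,
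\begin{equation}\label{sym}
\bE\big(\|\Phi_T\psi\|^2\,\Gamma(Z^z);\ T<\tau_\infty^z\big)=\bE\big(\|\Phi_T\cW(z)\psi\|^2\,\Gamma(1/Z^{-z});\ T<\tau_\infty^{-z}\big).
\end{equation}
\end{lem}

\begin{proof}
Put $\tau:=\tau_N^z\wedge T$ and $\wt w_t:=w_t-2\int_0^{t\wedge\tau}\eta\,\rd s$. By Girsanov's theorem, $\wt w$ is a Wiener process under $\wt\bP:=Z^z_\tau\bP$. By (\ref{range}), on $[0,\tau]$,
$$
\rd u=\big(A_0^{\rT}u+2\nabla C(\Theta u)\big)\rd t+\sum_kA_k^{\rT}u\,\rd\wt w_k .
$$
Since $\nabla C$ is even, $-u$ solves (\ref{sde}) with noise $\wt w$ and initial value $-z$. We write $[\wt w]$ for evaluation at this noise. Pathwise uniqueness gives
$$
\tau=\tau_N^{-z}[\wt w]\wedge T,\qquad Z^z=1/Z^{-z}[\wt w]\quad\mbox{on }[0,\tau].
$$
It also shows that $w$ and $\wt w$ generate the same filtration.

Define $Y:=\re^{\sigma}\cW(u)$ on $[0,\tau]$, where $\sigma_0=0$ and
$$
\rd\sigma=\Big(i\beta_0^{\rT}u+i\sum_k\eta_k\beta_k^{\rT}u-iC(y)-|\eta|^2\Big)\rd t+\sum_k(i\beta_k^{\rT}u-\eta_k)\rd\wt w_k .
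$$
Then $|\re^{\sigma}|^2=1/Z^z$. Apply (\ref{ito}) with noise $\wt w$. By (\ref{range}), the polynomial in its drift term is
$$
i\ell_0+i\sum_k\eta_k\ell_k-iC(y)-|\eta|^2+\frac12\sum_k(i\ell_k-\eta_k)^2 ,
$$
which is the polynomial in (\ref{GW}). Lemma~\ref{lem:weyl} therefore gives
$$
\rd Y=\cG(Y)\rd t+\sum_k[Y,L_k]\rd\wt w_k .
$$
For $\phi_t=\Phi_t\psi$, equation (\ref{sse}) becomes $\rd\phi=(K^{\dagger}-2\eta^{\rT}L)\phi\,\rd t-\sum_kL_k\phi\,\rd\wt w_k$. Apply the Ito product rule to $\bra Y^{\dagger}\zeta,\phi\ket$, with $\zeta\in\cS$, in the duality of $\cH_4$ and $\cH_{-4}$. This yields
$$
\rd(Y\phi)=\Big(\cG(Y)+YK^{\dagger}-\sum_k\big(2\eta_kY+[Y,L_k]\big)L_k\Big)\phi\,\rd t-\sum_kL_kY\phi\,\rd\wt w_k .
$$
Since $K+K^\dagger=-L^\dagger L$, we have $\cG(Y)=[K^{\dagger},Y]+\sum_k[L_k^{\dagger},Y]L_k$. By (\ref{WL}), the drift above is therefore $K^{\dagger}Y\phi$.

Thus $Y\phi$ solves (\ref{sse}) on $[0,\tau]$ with noise $\wt w$ and initial value $\cW(z)\psi$. For stopping times $\vartheta\leq\tau$,
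$$
\wt\bE\|Y_\vartheta\phi_\vartheta\|^2=\bE\|\phi_\vartheta\|^2\leq\|\psi\|^2 .
$$
Lemma~\ref{lem:sse}(b) gives $Y_T\phi_T=(\Phi_T\cW(z)\psi)[\wt w]$ on $\{\tau=T\}$. Take squared norms, multiply by $\Gamma(Z^z)$ and integrate over this event with respect to $\wt\bP$. The result is (\ref{sym}) with the events $\{T\leq\tau_N^{\pm z}\}$ in place of $\{T<\tau_\infty^{\pm z}\}$. Now let $N\to\infty$.
\end{proof}

The proof of the main theorem combines (\ref{sym}) with two known ideas. One is Holevo's use of irreducible covariance to establish conservativity \cite{H93}. The other is the classical relation between explosion and exponential local martingales \cite{McK}.

\begin{thm}\label{th:main}
For a quasilinear plant, the following are equivalent.
\begin{itemize}
\item[(a)] $U_t$ is unitary for all $t\geq0$.
\item[(b)] $U_T$ is unitary for some $T>0$.
\item[(c)] The classical SDE (\ref{sde}) is nonexplosive.
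\end{itemize}
\end{thm}

\begin{proof}
The implication (a)$\Rightarrow$(b) is trivial.

\emph{(c)$\Rightarrow$(a).} By (\ref{sym}) with $\Gamma=1$, the operator $\Phi_t^{\dagger}\Phi_t$ commutes with all Weyl operators. Hence $\Phi_t^{\dagger}\Phi_t=\gamma(t)I$, where $0\leq\gamma\leq1$ and $\gamma(s+t)=\gamma(s)\gamma(t)$. Take a unit vector $\psi\in\cS$. Bessel's inequality for the orthonormal variables $1$ and $w_k(t)/\sqrt t$ gives
$$
\gamma(t)\geq\|\bE\phi_t\|^2+t\sum_k\big\|t^{-1}\bE(w_k(t)\phi_t)\big\|^2 .
$$
As $t\to0$, the first term is $\|\re^{tK^{\dagger}}\psi\|^2=1-t\sum_k\|L_k\psi\|^2+o(t)$. By (\ref{sse}), $t^{-1}\bE(w_k(t)\phi_t)\to-L_k\psi$ in $\cH_{-4}$. Lower semicontinuity of the norm gives $\gamma(t)=1-o(t)$. Consequently, $\gamma(t)=\lim_N\gamma(t/N)^N=1$, and $\Phi_t$ is isometric.

To pass from the vacuum to other exponential vectors, consider for $c\in\mC^r$ the plant
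$$
L^c:=L-c,\qquad H^c:=H+a^{\rT}\Im c+b^{\rT}\Re c .
$$
It has the same $M$, $R_k$ and $F$ as the original plant. It is thus quasilinear with the same SDE (\ref{sde}), and its maps $\Phi^c_{s,t}$ are isometric. Its coefficients satisfy $K_{c,d}^{\dagger}=(K^c_{0,d})^{\dagger}+|c|^2/2$. Let $f$ equal $f_l$ on $[s_{l-1},s_l)$, where $0=s_0<\dots<s_m=t$. Comparison of matrix elements in (\ref{V}) gives
$$
V_t(\psi\ox e(f))=\|e(f)\|\,\Phi^{f_m}_{s_{m-1},s_m}\cdots\Phi^{f_1}_{s_0,s_1}\psi .
$$
So the contraction $V_t$ preserves the norms of a total set of vectors. These vectors lie in $\ker(I-V_t^{\dagger}V_t)$. Hence $V_t$ is isometric and $U_t$ is unitary.

\emph{(b)$\Rightarrow$(c).} We first describe $Z^z$ at explosion. By (\ref{range}), the process $\Psi^{-1}u$ solves a linear ODE with coefficient matrix $-\sum_k\eta_k\Psi^{-1}A_k^{\rT}\Psi$. By Gronwall's lemma, $\tau_\infty^z<\infty$ forces $\int_0^{\tau_\infty^z}|\eta|^2\rd t=\infty$. The strong law for continuous local martingales then gives
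\begin{equation}\label{zero}
Z_t^z\to0\quad\mbox{as }t\uparrow\tau_\infty^z,\quad\mbox{almost surely on }\{\tau_\infty^z<\infty\}.
\end{equation}
In contrast, the maximal inequality gives $\sup_{t<\tau_\infty^{-z}}Z_t^{-z}<\infty$ almost surely.

Now assume (b), and fix a unit vector $\psi\in\cS$. Since $\Phi_T$ is isometric, the supermartingales $\|\Phi_t\psi\|^2$ and $\|\Phi_t\cW(z)\psi\|^2$ are martingales on $[0,T]$. Their terminal values are densities of probability measures $\bP_1,\bP_2\ll\bP$.

Assign the value $+\infty$ to $Z^z$ and to $1/Z^{-z}$ from their respective explosion times onward. Consider events which require the values at times $t_1<\dots<t_m\leq T$ to lie in given Borel subsets of $(0,\infty)$. By (\ref{sym}) at time $t_m$, such events have the same probability for $Z^z$ under $\bP_1$ as for $1/Z^{-z}$ under $\bP_2$. They form a generating $\pi$-system, so the two processes have the same law at rational times in $[0,T]$.

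The infimum of the second process is positive $\bP_2$-almost surely. The same must hold for the first under $\bP_1$, and (\ref{zero}) implies $\bP_1(\tau_\infty^z\leq T)=0$. This means that $\Phi_T\psi=0$ almost surely on $\{\tau_\infty^z\leq T\}$. Therefore
$$
\bP(\tau_\infty^z>T)\geq\varepsilon:=\bP(\Phi_T\psi\neq0)>0\qquad\mbox{for all }z .
$$
By the strong Markov property, for every $t$,
$$
\varepsilon\,\bP(\tau_\infty^z\leq t)\leq\varepsilon\,\bP(\tau_N^z\leq t)\leq\bP(\tau_N^z\leq t,\ \tau_\infty^z>\tau_N^z+T).
$$
The last probability tends to zero as $N\to\infty$, because $\tau_N^z\uparrow\tau_\infty^z$. This proves (c).
\end{proof}

Theorems~\ref{th:form} and \ref{th:main} together characterize the polynomial plants which have both closed moment equations and a unitary evolution. They are the plants of the form (d) in Theorem~\ref{th:form} for which (\ref{sde}) is nonexplosive.

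\section{ALGEBRAIC TESTS FOR THE CUBIC HAMILTONIAN}

In the variable $y=-\Theta u$, the nonlinear term of (\ref{sde}) is the Hamiltonian vector field $2\Theta\nabla C(y)$. This leads to conditions on the coefficients of the plant.

\begin{thm}\label{th:test}
Let $U$ be the evolution of a quasilinear plant with cubic form $C$.
\begin{itemize}
\item[(a)] If $x^{\rT}S\Theta\nabla C(x)\equiv0$ for a real symmetric matrix $S\succ0$, then $U$ is unitary.
\item[(b)] Suppose $\Theta\nabla C(x_0)=x_0\neq0$, and $n-1$ eigenvalues of $\Theta\nabla^2C(x_0)$, counted with multiplicity, have real parts less than $1$. Then $U_t$ is not unitary for any $t>0$.
\item[(c)] For $n=2$, the evolution is unitary if and only if either $C=0$, or $C(x)=(c^{\rT}x)^3$ for a common real eigenvector $c$ of $A_0^{\rT},\dots,A_r^{\rT}$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem~\ref{th:main}, it suffices to decide whether (\ref{sde}) explodes.

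(a) The nonlinear term does not contribute to the Ito differential of $y^{\rT}Sy$. The drift of this function is thus at most a constant multiple of the function, which excludes explosion.

(b) Put $B:=\Theta\nabla^2C(x_0)$. By homogeneity, $Bx_0=2x_0$. The complementary invariant subspace $E$ of $B$ has a Euclidean structure in which $\bra x,(B-I)x\ket\leq-\kappa|x|^2$ for some $\kappa>0$. With $\Pi:=\Theta\Psi\Theta^{-1}$, the process $\xi:=\Pi^{-1}y$ satisfies
$$
\dot\xi=2\Pi^{-1}\Theta\nabla C(\Pi\xi).
$$
Write $\xi=s(x_0+x)$ with $s>0$ and $x\in E$. While $|x|\leq\varepsilon$ and $\|\Pi-I\|\leq\varepsilon^2$,
$$
\dot s=2s^2\big(1+O(\varepsilon^2)\big),\qquad\dot x=2s\big((B-I)x+O(\varepsilon^2)\big).
$$
For small $\varepsilon$, this gives $\dot s\geq s^2$, and $\bra x,\dot x\ket<0$ when $|x|=\varepsilon$. Let $\vartheta>0$ be the first time at which $\|\Pi-I\|=\varepsilon^2$. It does not depend on the initial value. If the solution starting at $(s,x)=(N,0)$ does not explode, then $\vartheta\leq1/N$. This cannot hold almost surely for all $N$.

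(c) The case $C=0$ follows from (a). A nonzero binary cubic which is not a cube has a simple real linear factor. Thus there is $x_0\neq0$ with $C(x_0)=0$ and $\nabla C(x_0)\neq0$. By Euler's identity, $x_0$ is orthogonal to $\nabla C(x_0)$, and so is $\Theta\nabla C(x_0)$. After rescaling $x_0$, we obtain $\Theta\nabla C(x_0)=x_0$. The matrix $B$ has zero trace, so its eigenvalues are $2$ and $-2$, and (b) applies.

Now let $C(x)=(c^{\rT}x)^3$ with $c\ne0$. Choose coordinates in which the first basis vector is $-6c$ and the second coordinate is $u_2=c^{\rT}\Theta u$. The nonlinear term in (\ref{sde}) becomes $(u_2^2,0)^{\rT}$. Let $\alpha_k$ be the $(2,1)$ entry of $A_k^{\rT}$ in these coordinates. The vector $c$ is a common eigenvector exactly when $\alpha_0=\dots=\alpha_r=0$. In that case, $u_2$ solves a closed linear SDE and $u_1$ solves an inhomogeneous linear SDE, so there is no explosion.

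Suppose that some $\alpha_k$ is nonzero and that there is no explosion. Let $\vartheta>0$ be the minimum of $1$ and the first time at which $\|\Psi-I\|=1/2$. On $[0,\vartheta]$, put
$$
\xi:=\Psi^{-1}u,\qquad\varrho:=\Psi_{21}/\Psi_{22},\qquad s:=\xi_1,\qquad x:=u_2/\Psi_{22}=\varrho\xi_1+\xi_2 .
$$
Since $\dot\xi=u_2^2(\Psi_{22},-\Psi_{21})^{\rT}/\det\Psi$, we obtain
$$
\dot s=\frac{\Psi_{22}^3}{\det\Psi}\,x^2,\qquad\rd x=s\,\rd\varrho,\qquad\rd\varrho=\mu\,\rd t+\frac{\det\Psi}{\Psi_{22}^2}\sum_k\alpha_k\rd w_k .
$$
Here $\mu$ is bounded, and both displayed ratios lie between positive constants. Below, $\kappa,\kappa'$ denote positive constants independent of the initial value.

If $\alpha_1=\dots=\alpha_r=0$, then $\mu=\alpha_0\det\Psi/\Psi_{22}^2$. Reversing the sign of $u_2$ if necessary, assume that $\alpha_0>0$. For the solution starting at $s=x=N$, both $s$ and $x$ increase, and
$$
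\frac{\rd}{\rd t}(sx)\geq\kappa(s^2+x^3)\geq\kappa(sx)^{6/5}.
$$
Hence $\vartheta\leq5\kappa^{-1}N^{-2/5}$ almost surely for all $N$, a contradiction.

Otherwise, the noise in $\varrho$ is nondegenerate. Consider
$$
f(s,x):=s^{-1/8}+s^{-1/4}\re^{-\omega^2},\qquad\omega:=xs^{-3/4}.
$$
Since $(\re^{-\omega^2})''\leq-2+6\omega^2$, we have, uniformly in $\omega$,
$$
x^2\partial_sf=-\tfrac18\omega^2s^{3/8}+O(\omega^2s^{1/4}),\qquad s\,\partial_xf=O(1),\qquad s^2\partial_x^2f\leq(-2+6\omega^2)s^{1/4}.
$$
The drift of $f(s,x)$ is therefore at most
$$
-\kappa(\omega^2s^{3/8}+s^{1/4})+\kappa'(\omega^2s^{1/4}+1),
$$
which is at most $-1$ for all large $s$. Start at $(s,x)=(N,0)$ with $N$ large. Since $s$ is nondecreasing and $f\geq0$, localization gives $\bE\vartheta\leq f(N,0)$. The right-hand side tends to zero as $N\to\infty$, again a contradiction.
\end{proof}

Part (a) covers, for example, parametric down-conversion, which conserves a weighted photon number. The condition in (b) is open in $C$ by the implicit function theorem, since $B-I$ is invertible. In canonical coordinates, it holds for $C=q_1^2p_1$, where the eigenvalues are $2,-2,0,\dots,0$. Thus, for any number of modes, there is a nonempty open set of cubic forms for which no quasilinear plant has a unitary evolution.

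For a concrete example, let $X=(q,p)^{\rT}$ with $[q,p]=i$, and take one channel with
$$
L=q-iq^2,\qquad H=\varsigma p^2/2-q^3/3,\qquad\varsigma\in\mR .
$$
This plant satisfies the hypotheses of \cite[Theorem 2]{VP}, and (\ref{dX}) reads
$$
\rd q=\varsigma p\,\rd t,\qquad\rd p=-2q\,\rd w-\rd v .
$$
By Theorem~\ref{th:test}(c), its evolution is unitary if and only if $\varsigma=0$. The algebraic realizability established in \cite{VP} therefore does not imply that a unitary evolution exists.

\section{TRACE NORM STABILITY}

Since $U_t$ is isometric, the reduced state under vacuum inputs,
$$
\varpi(t):=\Tr_{\cF}\big(U_t(\varpi(0)\ox|e(0)\ket\bra e(0)|)U_t^{\dagger}\big),
$$
is a density operator for every quasilinear plant. Let $\chi_t(z):=\Tr(\varpi(t)\cW(z))$ be its characteristic function. With $\Psi$ from (\ref{Psi}), put
$$
\theta_t(z):=\int_0^t\Big(i\beta_0^{\rT}\Psi_sz+iC(\Theta\Psi_sz)-\tfrac12|M\Theta\Psi_sz|^2\Big)\rd s+i\sum_k\int_0^t\beta_k^{\rT}\Psi_sz\,\rd w_k .
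$$
By the Furstenberg--Kesten theorem \cite{FK}, the Lyapunov exponent
$$
\lambda:=\inf_{t>0}t^{-1}\bE\ln\|\Psi_t\|
$$
is the almost sure limit of $t^{-1}\ln\|\Psi_t\|$. We also use the quantum continuity theorem \cite{CH,D}: if characteristic functions of density operators converge pointwise to a function continuous at the origin, then the operators converge in trace norm to a density operator with that characteristic function.

\begin{thm}\label{th:stab}
For a quasilinear plant with vacuum inputs and any initial state,
\begin{equation}\label{FK}
\chi_t(z)=\bE\big(\re^{\theta_t(z)}\chi_0(\Psi_tz)\big).
\end{equation}
There is a density operator $\varpi_*$ such that $\varpi(t)\to\varpi_*$ in trace norm for every initial state if and only if $\lambda<0$. In that case, $\varpi_*$ is the unique invariant state, and its characteristic function is $\chi_*(z)=\bE\re^{\theta_\infty(z)}$.
\end{thm}

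\begin{proof}
By (\ref{ito}) and (\ref{GW}), the process $Y_s:=\re^{\theta_s(z)}\cW(\Psi_sz)$ has drift $\cG(Y_s)$. For $\psi\in\cS$, Theorem~\ref{th:iso} then shows that $\bra\psi_{t-s},Y_s\psi_{t-s}\ket$ is a local martingale on $[0,t]$. Here $\psi_{t-s}$ is treated as a deterministic vector of $\cH\ox\cF$. This local martingale is bounded, since $\Re\theta_s\leq0$. Equating its expectations at $s=0$ and $s=t$ proves (\ref{FK}) for such pure states. Linearity and trace norm continuity give the general case.

By (\ref{FK}) and the Markov property, the reduced evolution is a semigroup. A globally attracting state is therefore the unique invariant state.

Let $\lambda<0$. Then $\Psi_t$ decays exponentially almost surely, so the coefficients of the polynomial $\theta_t(\cdot)$ converge. By dominated convergence, $\chi_t(z)\to\bE\re^{\theta_\infty(z)}$, and this limit is continuous in $z$. The quantum continuity theorem gives convergence in trace norm.

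Conversely, suppose that $\varpi_*$ attracts all states. For small $\varepsilon>0$, the function $\chi_0(z)=\exp(-|z|^2/\varepsilon^2)$ belongs to a Gaussian state. Hence (\ref{FK}) gives
$$
|\chi_*(\varepsilon z)|\leq\liminf_{t\to\infty}\bE\exp(-|\Psi_tz|^2).
$$
Letting $\varepsilon\to0$ shows that $\Psi_tz\to0$ in probability.

By invariance and (\ref{FK}), $|\chi_*(z)|\leq\bE|\chi_*(\Psi_tz)|$. Thus $|\chi_*(\Psi_tz)|$ is a bounded submartingale. It converges almost surely, and its limit must be $1$. The continuous function $\chi_*$ vanishes at infinity. Also, $|\chi_*(z)|<1$ for $z\neq0$, because $z^{\rT}X$ has absolutely continuous spectrum. It follows that $\Psi_t\to0$ almost surely.

We finish with an argument of Khasminskii \cite{Kh}. The variable $\Xi:=\sup_t\|\Psi_t\|$ is finite, so $\bP(\Xi\geq\kappa)\leq1/2$ for some $\kappa>1$. The strong Markov property and submultiplicativity of the norm give $\bP(\Xi>\kappa^j)\leq2^{-j}$. Hence $\bE\Xi^{\varepsilon}<\infty$ for some $\varepsilon>0$, and $\bE\|\Psi_t\|^{\varepsilon}\to0$ by dominated convergence. Jensen's inequality now yields $\lambda<0$.
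\end{proof}

For linear plants, $\Psi$ is deterministic and (\ref{FK}) reduces to the known Gaussian formula \cite{BO}. Invariant states of such plants are analyzed in \cite{GP}. A related description of a stationary state through a random affine recursion is given in \cite{NT} for random thermal attenuators.

The quadratic stability condition of \cite{VP} requires the operator $\Sigma\mapsto A_0\Sigma+\Sigma A_0^{\rT}+\sum_kA_k\Sigma A_k^{\rT}$ to be Hurwitz on symmetric matrices. This is equivalent to $\bE\|\Psi_t\|^2\to0$ and implies $\lambda<0$. The converse fails. For $H=0$, $L_1=q+ip$ and $L_2=-i\varsigma\,q\circ p$, we have
$$
\Psi_t={\rm diag}\big(\re^{-t+\varsigma w_2(t)},\ \re^{-t-\varsigma w_2(t)}\big).
$$
This plant has a unitary evolution and a globally attracting state for every real $\varsigma$, whereas it is quadratically stable only for $|\varsigma|<1$.

\end{document}
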